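\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\CPhi}{\mathcal{C}_\Phi}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Cyrus--Lessard\\ Robust Boundedness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a nonlinear relation on a semi-inner product space, in feedback with
signals that obey one static quadratic constraint. Cyrus and Lessard showed
that a single gain bounds the loop for all such signals if and only if the
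relation obeys the opposite constraint with a uniform margin. We give a short,
self-contained proof of their theorem in its full generality. When the
constraint matrix has a positive eigenvalue, necessity follows by perturbing
the loop in two opposite directions and adding the two inequalities.
Otherwise, it follows from one orthogonal projection. The proof also applies to
constraints given by a bounded self-adjoint operator, provided that its
quadratic form takes a positive value.
\end{abstract}

\section{Introduction}

Since the work of Zames~\cite{zames}, quadratic inequalities have been a basic
tool for certifying the stability of a feedback loop. The loop joins a known
system $G$ to an uncertain system $\Phi$ through
\begin{subequations}\label{loop}
\begin{align}
e_1&=u_1+y_2,\label{1a}\\
y_2&=\Phi e_2,\label{1b}\\
e_2&=u_2+y_1,\label{1c}\\
y_1&=Ge_1,\label{1d}
\end{align}
\end{subequations}
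and one wants to bound the output $y=(y_1,y_2)$ by a multiple of the input
$u=(u_1,u_2)$.

The small-gain, passivity, and conic sector theorems obtain such a bound by
placing the graphs of the two systems on opposite sides of a quadratic cone.
Cyrus and Lessard~\cite[Thm.~1]{CL} proved this principle for arbitrary
relations on a semi-inner product space. They also proved a converse: if one
gain works for every pair $(e_2,y_2)$ in the cone, then $G$ satisfies the
opposite inequality with a uniform margin.

The converse is the substantial part of their proof. It factors the constraint
matrix as $M=S^*JS$ with $J=\diag(1,-1)$, and applies the map
$I+\varepsilon S^{-1}JS$ to a point of the graph of $G$. A computation shows
that the image lies in the cone, and a further estimate shows that the gain
diverges as $\varepsilon\to0$. We show that this construction can be avoided.

\paragraph{Main contribution:}
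Section~\ref{sec:main} proves all of \cite[Thm.~1]{CL}. In place of the
construction above, we use the parallelogram identity for the quadratic form
$q$ of $M$:
\begin{equation}\label{par}
q(x+h)+q(x-h)=2q(x)+2q(h).
\end{equation}
If $x$ is on the graph of $G$ and $h$ is small relative to $x$, a gain bound
makes both terms on the left negative. Hence $q(x)<-q(h)$, and any one
direction in which $q$ is positive supplies the margin. The cross terms cancel,
so the direction need not be adapted to $x$. No factorization of $M$, S-lemma,
or limit is involved. If $M$ has no positive direction, a projection onto its
kernel does the same job. Section~\ref{sec:ext} records two by-products of the
proof.

\subsection{Related work}

\paragraph{Sufficient results.}
The view of stability as a lower bound on the distance between two graphs is
due to Safonov~\cite{safonov} and was developed by Teel~\cite{teel}. Our
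statement (B) below is of this kind. The estimate we use to derive it from a
quadratic inequality is standard; versions appear in \cite{MR,MA,CL}. We claim
no new idea in this direction.

\paragraph{Necessary and sufficient results.}
Table~\ref{tab} compares several proofs of necessity. The closest work is
\cite{CL}, which contains the only earlier proof we know that allows an
arbitrary relation $G$. That proof is written for indefinite $M$, and sets the
semidefinite case aside as trivial or vacuous. From \cite{CL} we keep the
reformulation in Remark~2 and the change of variables in Appendix~A.1, both of
which we verify below. The results of \cite{KS,KK} concern causal operators
$\Phi$, a requirement that we do not address.

\begin{table}[ht]
\centering
\caption{Proofs that a complementary quadratic constraint on $G$ is necessary.
LTI stands for linear and time-invariant.}\label{tab}
\smallskip
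\begin{tabular}{lll}
\toprule
\textbf{Reference} & $G$ & \textbf{Main tool}\\
\midrule
Khong \& van der Schaft~\cite{KS} & certain linear operators & S-lemma\\
Khong \& Kao~\cite{KK} & stable LTI & $J$-spectral factorization\\
Cyrus \& Lessard~\cite{CL19} & linear relation & S-lemma\\
Cyrus \& Lessard~\cite{CL} & any relation & deformation built from $M=S^*JS$\\
This note & any relation & identity \eqref{par}; a projection if $M\preceq0$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Error bounds.}
Necessity can also be read as an estimate of the distance to a quadratic cone
by the square root of the constraint violation. Estimates of this order are
known in finite-dimensional optimization; see Luo and Sturm~\cite{LS}. We do
not use them. Identity \eqref{par} is of course classical, and our contribution
is its use in this proof.

\subsection{Notation}

\paragraph{Semi-inner products.}
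Let $\F$ be $\mathbb{R}$ or $\mathbb{C}$. A semi-inner product on an
$\F$-vector space $\V$ is a positive semidefinite Hermitian form
$\ip{\cdot}{\cdot}$, and $\norm{x}=\sqrt{\ip{x}{x}}$ may vanish at nonzero $x$.
The Cauchy--Schwarz and triangle inequalities remain
valid~\cite[\S I.1]{conway}. On $\V^2$ we use
$\ip{x}{z}=\ip{x_1}{z_1}+\ip{x_2}{z_2}$.

\paragraph{Matrices.}
A matrix $A\in\F^{2\times2}$ acts on $\V^2$ by the usual formula, and
$\norm{A}$ is its spectral norm. Semidefinite inequalities carry over to
$\V^2$: if $A\succeq0$, then $A=B^*B$ and $\ip{x}{Ax}=\norm{Bx}^2\ge0$.
For any $A$, the inequality $A^*A\preceq\norm{A}^2I$ and Cauchy--Schwarz
therefore give
\begin{equation}\label{cs}
\lvert\ip{x}{Az}\rvert\le\norm{A}\,\norm{x}\,\norm{z}.
\end{equation}

\paragraph{Relations.}
A relation on $\V$ is any subset of $\V^2$, and it is \emph{linear} if it is a
subspace. Equations \eqref{1b} and \eqref{1d} mean $(e_2,y_2)\in\Phi$ and
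$(e_1,y_1)\in G$. We write
\[
\Gamma=\{(\eta,\xi):(\xi,\eta)\in G\}
\]
for the graph of $G$ with the output listed first.

\section{Results for semi-inner product spaces}\label{sec:main}

\begin{thm}[Cyrus and Lessard {\cite[Thm.~1]{CL}}]\label{thm:main}
Let $G$ be a relation on a semi-inner product space $\V$, and let $\CPhi$ be a
set of relations on $\V$. Given $M=M^*\in\F^{2\times2}$, put
$q(x)=\ip{x}{Mx}$. The statements below satisfy
$\mathrm{(i)}\iff\mathrm{(ii)}\implies\mathrm{(iii)}$.
\begin{enumerate}[(i)]
\item Some $N=N^*\in\F^{2\times2}$ with $M+N\prec0$ satisfies
$\ip{x}{Nx}\ge0$ for every $x\in\Gamma$.
\item For some $\gamma>0$, every solution of \eqref{1a}, \eqref{1c},
\eqref{1d} with $q(e_2,y_2)\ge0$ satisfies $\norm{y}\le\gamma\norm{u}$.
\item For some $\gamma>0$, whenever $\Phi\in\CPhi$ and $q\ge0$ on $\Phi$,
every solution of \eqref{loop} satisfies $\norm{y}\le\gamma\norm{u}$.
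\end{enumerate}
\end{thm}

We first rewrite (i) and (ii), respectively, as follows.
\begin{itemize}
\item[(A)] For some $\varepsilon>0$, we have
$q(x)\le-\varepsilon\norm{x}^2$ for all $x\in\Gamma$.
\item[(B)] For some $c>0$, we have $\norm{x}\le c\norm{h}$ for all
$x\in\Gamma$ and $h\in\V^2$ with $q(x+h)\ge0$.
\end{itemize}
To pass from (i) to (A), choose $\varepsilon>0$ with
$N\preceq-M-\varepsilon I$. To pass back, take $N=-M-\varepsilon I$.

For (ii), note that \eqref{1a} and \eqref{1c} merely define $y_2$ and $e_2$.
The solutions of \eqref{1a}, \eqref{1c}, \eqref{1d} thus correspond one-to-one
to the pairs $(x,h)\in\Gamma\times\V^2$, through
\begin{equation}\label{coords}
x=\bmat{y_1\\e_1},\qquad h=\bmat{u_2\\-u_1},\qquad x+h=\bmat{e_2\\y_2}.
\end{equation}
Here $\norm{h}=\norm{u}$ and $\norm{x-y}=\norm{u_1}\le\norm{u}$. So (ii) gives
(B) with $c=\gamma+1$, and (B) gives (ii) with $\gamma=c+1$.

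\subsection{Proof of sufficiency}\label{sec:suff}

Assume (A), and let $x\in\Gamma$ and $q(x+h)\ge0$. If $\norm{x}>\norm{h}$, then
by \eqref{cs},
\[
\varepsilon\norm{x}^2\le q(x+h)-q(x)
=2\operatorname{Re}\ip{x}{Mh}+q(h)
\le3\norm{M}\,\norm{x}\,\norm{h}.
\]
Hence (B) holds with $c=\max\{1,\,3\norm{M}/\varepsilon\}$, which proves
$\mathrm{(i)}\implies\mathrm{(ii)}$.

If $q\ge0$ on $\Phi$, then \eqref{1b} gives $q(e_2,y_2)\ge0$. This proves
$\mathrm{(ii)}\implies\mathrm{(iii)}$, with the same $\gamma$.

\subsection{Necessity of graph separation}\label{sec:nec}

Assume (B), and let $x\in\Gamma$. We may suppose that $\norm{x}>0$, since
otherwise $q(x)=0$ by \eqref{cs}.

\paragraph{Case 1: $M$ has an eigenvalue $\lambda>0$.}
Take a corresponding eigenvector $a\in\F^2$ and any $w\in\V$ with
$\norm{w}>0$, such as a suitable component of $x$. Let $h$ be a multiple of
$(a_1w,a_2w)$ with $\norm{h}=\norm{x}/(2c)$. Then $Mh=\lambda h$. Since
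$\norm{x}>c\norm{h}$, statement (B) forces $q(x+h)<0$ and $q(x-h)<0$. Adding
these and using \eqref{par},
\[
q(x)<-q(h)=-\frac{\lambda}{4c^2}\norm{x}^2.
\]

\paragraph{Case 2: $M\preceq0$.}
Let $P\in\F^{2\times2}$ be the orthogonal projection onto the range of $M$.
Then $M\preceq-\lambda P$, where $\lambda$ is the least modulus of a nonzero
eigenvalue, or $\lambda=1$ if $M=0$. Since $M(x-Px)=0$, statement (B) applies
with $h=-Px$ and gives $\norm{x}\le c\norm{Px}$. Therefore
\[
q(x)\le-\lambda\norm{Px}^2\le-\frac{\lambda}{c^2}\norm{x}^2.
\]

In both cases (A) holds with $\varepsilon=\lambda/(4c^2)$. This proves
$\mathrm{(ii)}\implies\mathrm{(i)}$ and completes the proof of
Theorem~\ref{thm:main}.\qed

\begin{rem}[several channels]
The proof does not depend on the size of $M$. It applies equally to
$G\subseteq\V^n\times\V^m$, $\Phi\subseteq\V^m\times\V^n$, and Hermitian
matrices of order $m+n$, singular or not. This is the generalization stated in
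\cite[Rem.~3]{CL}.
\end{rem}

\begin{rem}[worst-case signals]
The proof is constructive, so it also yields \cite[Lem.~1]{CL}. Suppose that
(i) fails. Given $\gamma>0$, put $c=\gamma+1$ and $\varepsilon=\lambda/(4c^2)$,
and choose $x\in\Gamma$ with $q(x)>-\varepsilon\norm{x}^2$. One of the
perturbations tested above must then satisfy $q(x+h)\ge0$ and
$\norm{x}>c\norm{h}$. The signals \eqref{coords} obey the constraint, and
$\norm{y}\ge\norm{x}-\norm{u}>\gamma\norm{u}$. The gain certified in this way
is of order $\varepsilon^{-1/2}$. For indefinite $M$, the longer construction
in \cite{CL} certifies order $\varepsilon^{-1}$. Neither the theorem nor that
lemma asserts a rate.
\end{rem}

\subsection{Necessity of interpolation}

Statement (iii) alone need not imply (ii), since $\CPhi$ may be too small. It
is enough that $\CPhi$ contain the lines through the origin.

\begin{cor}\label{cor:lines}
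If $\F z=\{\alpha z:\alpha\in\F\}$ belongs to $\CPhi$ for every $z\in\V^2$,
then the three statements of Theorem~\ref{thm:main} are equivalent.
\end{cor}

\begin{proof}
Assume (iii), take signals as in (ii), and put $z=(e_2,y_2)$. The relation
$\Phi=\F z$ satisfies \eqref{1b}, and $q(\alpha z)=|\alpha|^2q(z)\ge0$. Hence
$\norm{y}\le\gamma\norm{u}$.
\end{proof}

Taking for $\CPhi$ all relations, or all linear relations, gives
\cite[Prop.~1 and Thm.~2]{CL}. When $\norm{e_2}>0$, it is further shown in
\cite[Lem.~2]{CL} that $\Phi$ can be a linear function defined on all of $\V$.
That refinement is not part of Theorem~\ref{thm:main}, and we neither use nor
reprove it.

\section{Extended spaces and dynamic constraints}\label{sec:ext}

\paragraph{Extended spaces.}
The spaces $L_{2\mathrm{e}}$ and $\ell_{2\mathrm{e}}$ carry a semi-inner
product $\ip{\cdot}{\cdot}_T$ for each horizon $T$, and one needs constants
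that do not depend on $T$. The two directions of our proof give
\[
\gamma=1+\max\Bigl\{1,\frac{3\norm{M}}{\varepsilon}\Bigr\}
\qquad\text{and}\qquad
\varepsilon=\frac{\lambda}{4(\gamma+1)^2},
\]
respectively, where $\lambda$ depends only on $M$. Consequently, (i) holds with
one $N$ for all $T$ if and only if (ii) holds with one $\gamma$ for all $T$.

\paragraph{Dynamic constraints.}
Cyrus and Lessard close their paper by asking whether their framework can
accommodate dynamic constraints. For the equivalence of (i) and (ii), our
argument needs only a positive direction.

\begin{prop}\label{prop:dyn}
Let $G$ be a relation on a semi-inner product space $\V$. Let
$\Pi:\V^2\to\V^2$ be linear, with $\ip{x}{\Pi z}=\ip{\Pi x}{z}$ and
$\norm{\Pi x}\le\mu\norm{x}$ for some constant $\mu$ and all $x,z$. Put
$q(x)=\ip{x}{\Pi x}$, and suppose that $q(v)>0$ for some $v\in\V^2$. Then, for
this $q$, statements \textup{(A)} and \textup{(ii)} are equivalent.
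\end{prop}

\begin{proof}
The equivalence of (ii) and (B) uses no property of $q$.
Section~\ref{sec:suff} applies with $\Pi$ and $\mu$ in place of $M$ and
$\norm{M}$. For the converse, $\norm{v}>0$ by Cauchy--Schwarz. Put
$\lambda=q(v)/\norm{v}^2$. Every multiple $h$ of $v$ has
$q(h)=\lambda\norm{h}^2$, so Case~1 of Section~\ref{sec:nec} applies with such
an $h$.
\end{proof}

This includes the bounded Hermitian multipliers on $L_2$ used in \cite{MR},
provided that their form takes a positive value. The conclusion concerns
signals that already lie in $L_2$, and says nothing about well-posedness or
causality.

The assumption on $v$ cannot simply be deleted. Take $\V=\ell_2$, $G=0$, and
$\Pi=-\diag(D,D)$ with $D=\diag(1,\frac12,\frac13,\dots)$. Then $y_1=0$, and
the constraint forces $y_2=0$, so (ii) holds. But the $k$th unit sequence
$\delta_k$ gives a unit vector $x=(0,\delta_k)\in\Gamma$ with $q(x)=-1/k$, so
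(A) fails.

\section{Conclusion}

After a change of variables, the theorem of Cyrus and Lessard compares the
value of a quadratic form at a point with the distance from that point to the
cone where the form is nonnegative. Cauchy--Schwarz gives one direction. The
parallelogram identity, or a projection when $M\preceq0$, gives the other. Each
step treats one point of the graph at a time, which explains why no structure
on $G$ is required. Realizing the worst-case signals by a causal $\Phi$ is a
separate problem, which this proof does not address.

{\small
\begin{thebibliography}{99}

\bibitem{conway}
J.~B. Conway.
\emph{A Course in Functional Analysis}, 2nd ed. Springer, 1990.

\bibitem{CL19}
S.~Cyrus and L.~Lessard.
Unified necessary and sufficient conditions for the robust stability of
interconnected sector-bounded systems.
In \emph{IEEE Conf. Decision Control}, pages 7690--7695, 2019.

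\bibitem{CL}
S.~Cyrus and L.~Lessard.
Generalized necessary and sufficient robust boundedness results for feedback
systems.
\emph{IEEE Trans. Autom. Control}, 68:5693--5698, 2023.
Numbering follows arXiv:2101.01900.

\bibitem{KK}
S.~Z. Khong and C.-Y. Kao.
Converse theorems for integral quadratic constraints.
\emph{IEEE Trans. Autom. Control}, 66(8):3695--3701, 2021.

\bibitem{KS}
S.~Z. Khong and A.~J. van~der Schaft.
On the converse of the passivity and small-gain theorems for input-output maps.
\emph{Automatica}, 97:58--63, 2018.

\bibitem{LS}
Z.-Q. Luo and J.~F. Sturm.
Error bounds for quadratic systems.
In \emph{High Performance Optimization}, pages 383--404. Kluwer, 2000.

\bibitem{MA}
M.~J. McCourt and P.~J. Antsaklis.
Control design for switched systems using passivity indices.
In \emph{Amer. Control Conf.}, pages 2499--2504, 2010.

\bibitem{MR}
A.~Megretski and A.~Rantzer.
System analysis via integral quadratic constraints.
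\emph{IEEE Trans. Autom. Control}, 42(6):819--830, 1997.

\bibitem{safonov}
M.~G. Safonov.
\emph{Stability and Robustness of Multivariable Feedback Systems}.
MIT Press, 1980.

\bibitem{teel}
A.~R. Teel.
On graphs, conic relations, and input-output stability of nonlinear feedback
systems.
\emph{IEEE Trans. Autom. Control}, 41(5):702--709, 1996.

\bibitem{zames}
G.~Zames.
On the input-output stability of time-varying nonlinear feedback systems,
Part~I.
\emph{IEEE Trans. Autom. Control}, 11(2):228--238, 1966.

\end{thebibliography}
}

\end{document}
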